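# Identification by Elimination: The Mistake Bound of Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that follows Occam's razor fixes an order of simplicity on hypotheses and predicts with the first one that its observations have not falsified. When such a learner classifies online, three questions arise: can every learnable class be learned this way, how many mistakes does the best order make, and how good is the order given by program length? We answer these questions with no restriction on the hypotheses that may be ordered.

For classes of $N$ functions, the best order makes exactly $\lfloor N/2\rfloor$ mistakes in the worst case, whereas voting makes at most $\log_2 N$. For classes of Littlestone dimension $d$, finite or infinite, the worst case is $2^{\Theta(d)}$. The upper bound comes from a ranking of all Boolean functions, fixed before any observation, under which every realizable sample leaves at most $2^{O(d)}$ consistent functions of highest rank. Breaking its ties at random gives $O(d^2)$ expected mistakes on every fixed realizable sequence.

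On every universal machine, the shortest consistent program makes $\Theta(2^{k-K(k)})$ mistakes in the worst case over targets of complexity at most $k$. Its expected number of mistakes falls to $O(k)$ when the instances come from a fixed computable process.

## I. Introduction

Occam's razor is commonly stated as the advice to keep the simplest explanation that fits the facts. Suppose, for example, that a lamp is controlled by one of a thousand switches. We repeatedly see the positions of the switches, guess whether the lamp is lit, and are told the answer. A majority vote among the switches that remain possible is wrong at most nine times. The razor instead lists explanations in advance and keeps the first one until it is falsified. The list may contain any explanation whatsoever, including votes among switches, so one might expect a well-chosen list to do about as well. We will see that every list can be made wrong five hundred times in a row.

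This rule appears throughout learning theory. It is Gold's identification by enumeration [1], and Wiehagen [2] proposed that enumeration in a suitable hypothesis space underlies inductive inference in general. For noiseless labels it is also maximum a posteriori (MAP) estimation, minimum description length (MDL) learning, and minimum-complexity interpolation. Its guarantees in batch learning are classical [3].

The optimal online learners work differently. They compare the sets of hypotheses that support each label, as in the work of Barzdin and Freivalds [4] and Littlestone [5]. The usual examples against elimination do not show that this difference is necessary, because they restrict the hypotheses or fix a poor order. Eliminating $N$ singletons one at a time costs $N-1$ mistakes, but listing the zero function first reduces the cost to one. To our knowledge, the mistake bound of the *best* order has not been determined.

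The order given by program length raises the same issue. Poland and Hutter [6] bounded the cumulative loss of MDL, including in classification, by a quantity exponential in the target's description length. They showed that this is sharp for specially constructed classes. For Bernoulli sources they asked whether the universal prior gives a polynomial bound, pointing to a cubic bound of Hutter for deterministic sequences [7, Sec. 6]. We settle the corresponding question for online classification.

### A. Contributions

After fixing the notation and problem setting, we proceed as follows.

1. In Section IV, we prove that the optimal bound for classes of size $N$ is $\lfloor N/2\rfloor$. The lower bound applies a coloring theorem of Chase, Chornomaz, Moran, and Yehudayoff [8]. We also show that no order learns large-margin halfspaces with a dimension-free bound.
2. In Section V, we construct the ranking that is our main technical result. It gives the bound $2^{\Theta(d)}$ for deterministic orders and $O(d^2)$ for random ones.
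3. In Section VI, we determine the mistake bound of the shortest consistent program, both for arbitrary instances and for instances from a fixed computable process.

## II. Notation

Let $\mathbb B=\{0,1\}$ and $[N]=\{1,\dots,N\}$. A *hypothesis* is a function $g:X\to\mathbb B$ on an arbitrary instance space $X$. A *sample* $S$ is a finite sequence of examples $(x,y)\in X\times\mathbb B$, with repetitions allowed. Its length is $|S|$, and juxtaposition denotes concatenation. A hypothesis is *consistent* with $S$ if it gets every example right, and is otherwise *falsified* by $S$.

The target belongs to a known nonempty class $\mathcal H\subseteq\mathbb B^X$. We write
$$\operatorname{err}(S)=\min_{h\in\mathcal H}\,|\{t:h(x_t)\ne y_t\}|$$
and call $S$ *realizable* if $\operatorname{err}(S)=0$.

A *tree* of depth $n$ is a complete binary tree with an instance at each internal node and the labels $0$ and $1$ on its two outgoing edges. Each of its $2^n$ *branches* is a sample of length $n$. A set $U$ of hypotheses *shatters* the tree if every branch is consistent with some member of $U$. The Littlestone dimension $\operatorname{Ldim}(U)$ is the supremum of the depths of shattered trees, with $\operatorname{Ldim}(\emptyset)=-1$.

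We use the following facts from [5].

- A set has dimension zero exactly when it is a singleton, and a finite nonempty set $U$ has dimension at most $\log_2|U|$.
- If $\operatorname{Ldim}(U)=a$ with $0\le a<\infty$, then for every $x$ at least one of the two sets $\{u\in U:u(x)=y\}$, $y\in\mathbb B$, has dimension less than $a$.
- The Standard Optimal Algorithm (SOA) is deterministic and makes at most $\operatorname{Ldim}(\mathcal H)$ mistakes on any realizable sequence. No deterministic learner has a smaller bound.

Further background is in the Appendix.

## III. Problem Setting & Statement

At time $t$ the learner sees $x_t$, predicts its label, and then sees $y_t$. The examples seen so far always form a realizable sample.

**Definition 1.** A **razor** for $\mathcal H$ is a linear order on a set $\mathcal G\subseteq\mathbb B^X$ such that every realizable sample $S$ has a first consistent member $R(S)\in\mathcal G$. After observing $S$, the razor predicts with $R(S)$.

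**Definition 2.** The **Occam mistake bound** $\operatorname{Occ}(\mathcal H)$ is the least worst-case number of mistakes achieved by a razor for $\mathcal H$.

*Remark.* The set $\mathcal G$ need not be contained in $\mathcal H$, and the order need not be computable. Both may depend on $\mathcal H$, but neither depends on the observations. Any penalty or prior, together with a fixed rule for ties, defines a razor provided that its optimum over the consistent hypotheses is attained.

Clearly $\operatorname{Occ}(\mathcal H)\ge\operatorname{Ldim}(\mathcal H)$. Our problem is to determine how much larger it can be. All our lower bounds use the following observation, in which samples are compared as sets.

**Lemma 1.** (Changes of Hypothesis Force Mistakes) *Let $S_0\subseteq\dots\subseteq S_m$ be realizable samples with $R(S_j)\ne R(S_{j-1})$ for $1\le j\le m$. Then there is a sequence of $m$ examples from $S_m$ on which every prediction of the razor is wrong.*

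*Proof.* Proceed in stages $j=0,\dots,m$. In stage $j$, as long as $S_j$ falsifies the current hypothesis, present an example of $S_j$ that it gets wrong. No example is presented twice, so the stage ends.

At that point the current hypothesis is the first one consistent with a subset of $S_j$, and it is consistent with all of $S_j$. It therefore equals $R(S_j)$. Hence every stage $j\ge1$ presents at least one example, and every presented example is a mistake. ∎

## IV. Elimination in a Finite Class

The lower bounds use the following form of Fan's lemma [9].

> Let $T$ be obtained from the boundary of the cross-polytope in $\mathbb R^n$ by one or more barycentric subdivisions. Give its vertices nonzero integer labels with $\lambda(-v)=-\lambda(v)$, so that no edge has labels summing to zero. Then some simplex of $T$ has $n$ vertices whose labels have distinct absolute values.

The next lemma is due to Chase et al. [8]. We include a short derivation.

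**Lemma 2.** (Colorful Chains [8]) *Color the nonempty subsets of $[N]$, $N\ge2$, so that disjoint sets have different colors. Then some chain of subsets has at least $\lfloor N/2\rfloor+1$ colors.*

*Proof.* Represent the colors by positive integers $c(V)$, and put $c(\emptyset)=\infty$. The vertices of the first barycentric subdivision of the cross-polytope's boundary are the pairs $(A,B)\ne(\emptyset,\emptyset)$ of disjoint subsets of $[N]$. Its simplices are the chains under coordinatewise inclusion, and the antipode of $(A,B)$ is $(B,A)$.

Label $(A,B)$ by $c(A)$ if $c(A)<c(B)$, and by $-c(B)$ otherwise. This labeling is antipodal. An edge with opposite labels would give two disjoint sets of the same color, so Fan's lemma applies.

The positively labeled vertices of the resulting simplex give a chain of sets $A$, and the negatively labeled ones give a chain of sets $B$. These two chains have $N$ colors in total and share none. Put $[N]$ on top of both. At least one of them gains a color, so one has at least $\lceil(N+1)/2\rceil=\lfloor N/2\rfloor+1$ colors. ∎

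Let $\mathcal H_N$ be the class of the $N$ coordinate functions $x\mapsto x_i$ on $\mathbb B^N$.

**Theorem 1.** (Exact Mistake Bound for Finite Classes) *Let $N\ge2$. Every class of $N$ hypotheses has $\operatorname{Occ}(\mathcal H)\le\lfloor N/2\rfloor$. For every razor for $\mathcal H_N$, there is a realizable sequence of $\lfloor N/2\rfloor$ examples on which all its predictions are wrong.*

*Proof.* For the upper bound, list a majority vote of $\mathcal H$ first, followed by the remaining members of $\mathcal H$. When the vote is falsified, at most $\lfloor N/2\rfloor$ members remain consistent. Each further mistake falsifies at least one of them, and one always survives. The total is at most $\lfloor N/2\rfloor$.

For the lower bound, associate with each nonempty $V\subseteq[N]$ the realizable sample
$$S_V=\{(x,y)\in\mathbb B^N\times\mathbb B: x_i=y\text{ for all }i\in V\}.$$
Smaller sets have larger samples. Color $V$ by the hypothesis $R(S_V)$.

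If $V$ and $W$ are disjoint and $x$ is the indicator vector of $V$, then $(x,1)\in S_V$ and $(x,0)\in S_W$. Thus $V$ and $W$ have different colors. Lemma 2 gives a chain $V_0\supset\dots\supset V_m$ with distinct colors and $m=\lfloor N/2\rfloor$. Apply Lemma 1 to the samples $S_{V_j}$. ∎

*Remark.* Independent examples can force the same number of mistakes. Give each example that first appears in $S_{V_j}$ probability proportional to $\eta^j$. As $\eta\to0$, with probability tending to one, each $S_{V_j}$ is observed in full before any example outside it. The razor then passes through all the hypotheses $R(S_{V_j})$. This distribution depends on the razor.

### A. Extension to Examples with a Margin

Fix $0<\gamma<1$. In this subsection, instances are unit vectors in $\mathbb R^n$, $n\ge2$. A sample is realizable if some unit vector $w$ satisfies $(2y-1)\langle w,x\rangle\ge\gamma$ on all its examples. The Perceptron makes at most $1/\gamma^2$ mistakes under this promise, in any dimension.

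**Theorem 2.** (An Order Cannot Replace a Margin) *Every razor for these samples can be forced to make at least $\lceil n/2\rceil-1$ mistakes.*

*Proof.* Barycentrically subdivide the boundary of the cross-polytope, and project its vertices to the unit sphere. Subdivide often enough that any two vertices of a simplex have inner product at least $\gamma$. Call the resulting complex $T$.

For a nonempty face $V$ of $T$, let $S_V$ consist of $(x,1)$ and $(-x,0)$ for every vertex $x$ such that $\langle w,x\rangle\ge\gamma$ for all vertices $w$ of $V$. Any vertex of $V$ realizes $S_V$, and smaller faces have larger samples. Number the finitely many hypotheses $R(S_V)$ by positive integers, and let $c(V)$ be the number of $R(S_V)$.

Suppose $V\subseteq W$, and let $x$ be a vertex of $V$. Both $S_V$ and $S_W$ contain $(x,1)$, while both $S_{-V}$ and $S_{-W}$ contain $(x,0)$. Hence
$$\{c(V),c(W)\}\cap\{c(-V),c(-W)\}=\emptyset.$$
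Label $V$ by $c(V)$ if $c(V)<c(-V)$, and by $-c(-V)$ otherwise. This satisfies the conditions of Fan's lemma on the barycentric subdivision of $T$.

We obtain $n$ nested faces whose labels have distinct absolute values. At least $\lceil n/2\rceil$ of the labels have the same sign. Those faces, or their antipodes, have distinct colors, and Lemma 1 applies. ∎

*Remark.* A bounded number of mistakes for some learner therefore does not imply a bounded number for a razor in every learning problem. The next section proves that it does for classes of total Boolean functions.

## V. Elimination in a Class of Finite Littlestone Dimension

Fix a class $\mathcal H$ with $\operatorname{Ldim}(\mathcal H)=d$, where $1\le d<\infty$, and set $D=10d$.

In the example of singletons, the zero function is the majority vote of many hypotheses that seldom disagree. Listing it first saves us from eliminating them individually. We will find such a vote in every sufficiently large set of equally ranked hypotheses and show that it has a higher rank. Repeated voting can move away from $\mathcal H$, so the definition of rank must tolerate some errors.

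### A. Ranking the Hypotheses

We first bound the effect of these errors, using a standard encoding argument [10], [11].

**Lemma 3.** (Deep Trees Require Errors) *Every tree of depth $D$ has a branch $\sigma$ with $\operatorname{err}(\sigma)>d$.*

*Proof.* Let $\sigma=((x_t,y_t))_{t\le D}$ be a branch on which some $h\in\mathcal H$ makes at most $d$ errors, and let $E$ be the set of their positions. Run SOA on $((x_t,h(x_t)))_{t\le D}$, and let $M$ be the set of positions of its mistakes. Both sets have size at most $d$.

The pair $(M,E)$ determines $\sigma$ inductively. The labels $y_1,\dots,y_{t-1}$ determine $x_t$. The earlier values of $h$ determine SOA's prediction, so $M$ determines $h(x_t)$, and then $E$ determines $y_t$.

With $H_2$ denoting binary entropy, the number of such branches is at most
$$\Big(\sum_{i\le d}\binom Di\Big)^2\le2^{2DH_2(1/10)}<2^D,$$
since $H_2(1/10)<0.47$. ∎

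**Definition 3.** For an integer $0\le r\le D$, let $\mathcal G_r$ consist of the functions $g\in\mathbb B^X$ with the following property. For every sample $S$ consistent with $g$ and of length at most $D-r$, there is a tree of depth $r$ all of whose branches $\sigma$ satisfy
$$\operatorname{err}(S\sigma)\le r/10.$$
The **rank** of $g$ is the largest $r$ with $g\in\mathcal G_r$, or $-1$ if there is none.

*Remark.* A function has high rank if, after any short sample labeled by it, there is still much to learn about the target. Note that $\mathcal H\subseteq\mathcal G_0$. We do not need the sets $\mathcal G_r$ to be nested.

**Lemma 4.** (Rank Uses Up Dimension) *For $0\le r\le D$, we have $\operatorname{Ldim}(\mathcal G_r)<D-r$. In particular, $\mathcal G_D$ is empty.*

*Proof.* Suppose $\mathcal G_r$ shatters a tree of depth $D-r$. Each branch $S$ is consistent with a member of $\mathcal G_r$, so we can attach below it the tree of depth $r$ supplied by Definition 3. Every branch of the resulting tree of depth $D$ has error at most $r/10\le d$. This contradicts Lemma 3. ∎

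**Lemma 5.** (A Large Set Contains a Vote of Higher Rank) *Let $W\subseteq\mathcal G_r$ be finite with $|W|>2^{58d}$. Then the majority vote of some nonempty $U\subseteq W$ belongs to $\mathcal G_{r+a}$ for some $1\le a<D-r$.*

*Proof.* For $0\le a\le D$, define
$$F(a)=\frac{(20D)^a}{a!}.$$
This function is increasing, $F(0)=1$, and $F(D)\le(20e)^{10d}<2^{58d}$.

Choose a nonempty $U\subseteq W$ that maximizes $|U|/F(\operatorname{Ldim}(U))$, and let $a=\operatorname{Ldim}(U)$. Lemma 4 shows that these ratios are defined and that $a<D-r$. The ratio exceeds one for $W$ and equals one for a singleton, so $a\ge1$. By maximality, every $U'\subseteq U$ satisfies
$$\operatorname{Ldim}(U')<a\quad\Longrightarrow\quad |U'|\le\frac{F(a-1)}{F(a)}\,|U|=\frac{a}{20D}\,|U|. \tag{1}$$

At every instance, one of the two labels is supported by a subset of $U$ of dimension less than $a$. By (1), the majority vote $g$ of $U$ has no ties, and at each instance at most a fraction $a/(20D)$ of $U$ disagrees with $g$.

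To prove $g\in\mathcal G_{r+a}$, take a sample $S$ consistent with $g$ with $|S|\le D-r-a$. A uniformly random member of $U$ makes at most $|S|a/(20D)\le a/20$ errors on $S$ in expectation. By Markov's inequality, the set
$$U'=\{u\in U:u\text{ makes at most }a/10\text{ errors on }S\}$$
contains at least half of $U$. Since $a/(20D)<1/2$, implication (1) shows that $U'$ shatters a tree of depth $a$.

For each branch $\sigma$ of this tree, choose $u\in U'$ consistent with $\sigma$. Let $S^u$ be $S$ with its labels replaced by those of $u$. The sample $S^u\sigma$ is consistent with $u\in\mathcal G_r$ and has length at most $D-r$. Hence there is a tree of depth $r$ whose branches $\tau$ all satisfy $\operatorname{err}(S^u\sigma\tau)\le r/10$. Attach it below $\sigma$.

The result is a tree of depth $a+r$. Since $S$ and $S^u$ differ in at most $a/10$ labels, each of its branches $\sigma\tau$ satisfies
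$$\operatorname{err}(S\sigma\tau)\le\operatorname{err}(S^u\sigma\tau)+\frac a{10}\le\frac{r+a}{10}.$$
This proves $g\in\mathcal G_{r+a}$. ∎

*Remark.* Passing to a nearly unanimous subset by lowering the dimension is the method of good sets of Malliaris and Shelah [12]; see also [13]. Requiring a dissenting fraction of order $1/d$ throughout would cost a factor $d^{O(d)}$. We allow a fraction of order $a/d$ at dimension $a$, and compensate by gaining $a$ ranks at once. This produces the factorial in $F$ and a single exponential bound.

**Theorem 3.** (Few Hypotheses of Highest Rank) *For every realizable sample $S$, the highest rank of a function consistent with $S$ lies in $\{0,\dots,10d-1\}$. At most $2^{58d}$ consistent functions have that rank.*

*Proof.* The first claim follows from $\mathcal H\subseteq\mathcal G_0$ and $\mathcal G_D=\emptyset$. Let $r$ be the highest rank. If the second claim failed, we could choose a finite set $W$ of more than $2^{58d}$ consistent functions of rank $r$. Lemma 5 gives a majority vote of some of them with rank greater than $r$. All its voters are consistent with $S$, so the vote is too. This contradicts the choice of $r$. ∎

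### B. The Resulting Mistake Bounds

**Theorem 4.** (The Mistake Bound of Occam's Razor) *For every integer $d\ge1$,*
$$2^d-1\;\le\;\sup_{\mathcal H:\ \operatorname{Ldim}(\mathcal H)\le d}\operatorname{Occ}(\mathcal H)\;\le\;2^{62d}.$$
*In particular, a class has a finite mistake bound if and only if some razor for it has one.*

*Proof.* For the lower bound, apply Theorem 1 with $N=2^{d+1}-1$. The class $\mathcal H_N$ has dimension at most $\lfloor\log_2N\rfloor=d$.

For the upper bound, a class of dimension zero needs no mistakes, and the bound increases with $d$. We may therefore assume $\operatorname{Ldim}(\mathcal H)=d$. Order $\mathbb B^X$ by decreasing rank, breaking ties by any fixed linear order. By Theorem 3, the consistent functions of highest rank form a finite nonempty set, so this is a razor.

The highest consistent rank never increases as examples arrive. When it first equals $r$, at most $2^{58d}$ consistent functions have that rank. Every hypothesis subsequently used at rank $r$ is among them, and each mistake permanently falsifies the one in use. Summing over ranks gives at most $10d\cdot2^{58d}\le2^{62d}$ mistakes. ∎

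*Remark.* The lower bound also shows that Theorem 3 is optimal up to the constant in its exponent. Any ranking with $\operatorname{poly}(d)$ levels must sometimes leave $2^d/\operatorname{poly}(d)$ consistent functions at its highest level.

The sequence in Theorem 1 is chosen with knowledge of the order. If the sequence is fixed first, randomizing only the ties removes the exponential cost.

**Corollary 1.** (A Random Razor) *For every class of dimension $d\ge1$, there is a distribution over razors that makes at most $420d^2$ expected mistakes on each fixed realizable sequence, whatever its length.*

*Proof.* Give every function an independent uniform key in $[0,1]$. Order by decreasing rank, then by key, and then by a fixed linear order.

Fix the sequence. Let $T_t$ be the set of consistent functions of highest rank just before time $t$. This finite set does not depend on the keys, so the razor's hypothesis is uniform on it. If example $t$ falsifies $b_t$ of its $n_t$ members, the probability of a mistake is
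$$\frac{b_t}{n_t}\le\sum_{i=n_t-b_t+1}^{n_t}\frac1i.$$
While the highest rank stays the same, $n_{t+1}=n_t-b_t$. By Theorem 3, the probabilities at any one rank therefore sum to at most $1+\ln2^{58d}\le42d$. There are $10d$ ranks. ∎

*Remark.* Within one rank, this is Maass's argument for a random consistent hypothesis in a finite class [14]. Theorem 3 makes it applicable to classes of any cardinality.

## VI. Elimination by Program Length

Now let $X=\mathbb B^*$. Fix any optimal universal prefix machine, with complexity $K$, and a standard enumeration $(\varphi_i)$ of the partial computable functions from $X$ to $\mathbb B$. For a total computable $g$, put
$$K(g)=\min\{K(i):\varphi_i=g\}.$$
The **shortest-program razor** orders the total computable functions by $K$, with any fixed rule for ties.

We use the coding theorem [15]: if $w\ge0$ is lower semicomputable and $\sum_iw(i)\le1$, then $K(i)\le-\log_2w(i)+O(1)$. Constants in this section may depend on the machine and the fixed enumerations.

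**Theorem 5.** (Arbitrary Instances) *For all large $k$, the worst-case number of mistakes of the shortest-program razor over targets $f$ with $K(f)\le k$ is $\Theta(2^{k-K(k)})$. The lower bound holds for coordinate functions.*

*Proof.* Each mistake falsifies a new hypothesis of complexity at most $k$. Thus the number of mistakes is at most $A(k)=|\{i:K(i)\le k\}|$. The function $2^{-k-1}A(k)$ is lower semicomputable, and
$$\sum_k2^{-k-1}A(k)=\sum_i2^{-K(i)}\le1.$$
The coding theorem gives $A(k)=O(2^{k-K(k)})$.

For the lower bound, let $f_i(x)$ be the $i$th bit of $x$, or zero if $x$ is too short. Put $N=2^{k-K(k)-c}$ for a constant $c$. For $i\in[N]$, we can describe $f_i$ by a shortest program for $k$, a self-delimiting description of $c$, and $\log_2N$ bits for $i$. The first two parts determine the length of the third. Hence
$$K(f_i)\le k-c+2\log_2c+O(1)\le k$$
when $c$ is large enough. The lower bound proof of Theorem 1 uses only samples over $\mathbb B^N$, so it applies and gives $\lfloor N/2\rfloor$ mistakes. ∎

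*Remark.* Since $K(k)=O(\log k)$, the bound is $2^k$ up to a polynomial factor. It is also within a constant factor of the total number of hypotheses of complexity at most $k$. In comparison, the vote of the consistent hypotheses with weights $2^{-K(g)}$ makes at most $K(f)$ mistakes.

### A. Instances from a Computable Process

Suppose now that the instances are drawn from a computable distribution $P$ on $X^\infty$, which does not depend on the learner's predictions. They need not be independent or stationary.

Fix an effective enumeration $(P_i)$ of the lower semicomputable semimeasures on finite instance sequences [15], and put $K(P)=\min\{K(i):P_i=P\}$. A semimeasure describes a random finite or infinite sequence, and $P_i(x_{1:t})$ is the probability that this sequence begins with $x_{1:t}$.

**Theorem 6.** (Computably Generated Instances) *There is a constant $C$ such that, for every computable $P$ and every total computable target $f$, the expected total number of mistakes of the shortest-program razor is at most*
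$$C\,2^{K(P)}\,(K(f)+1).$$

*Proof.* A halting program of the prefix machine with output $i$ specifies the partial function $\varphi_i$. Let $N_j$ be the number of halting programs of length $j$, so that $\sum_jN_j2^{-j}\le1$.

Call a pair $(x_{1:t},y_{1:t-1})$ a *$j$-fork* if two programs of length $j$ specify functions that

- are both defined on $x_1,\dots,x_t$,
- both take the value $y_s$ at $x_s$ for every $s<t$, and
- differ at $x_t$.

The $j$-forks are computably enumerable, uniformly in $j$. A hypothesis $g$ *reaches* the fork if $g(x_s)=y_s$ for all $s<t$. Given a semimeasure $P_i$, the *mass* of the fork is $P_i(x_{1:t})$.

Along any fixed instance sequence, the label strings produced by the $N_j$ programs form a tree with at most $N_j$ maximal paths. Such a tree has at most $N_j$ branching nodes. Taking expectations, the $j$-forks have total mass at most $N_j$.

For each program $q$ with output $i$, each integer $c\ge1$, and each $j$, run the following procedure with masses given by $P_i$ and threshold $L=2^{|q|+2c}$.

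> Search for a finitely supported hypothesis $g$ and a finite set of $j$-forks of total mass greater than $L$, such that $g$ reaches all of them and no earlier output of this procedure reaches any of them. When these are found, output $g$ and repeat.

The condition being searched for is semidecidable. The sets of forks found are disjoint, so the procedure produces at most $N_j/L$ outputs.

Give the index of each output weight $2^{c-j}$, adding the weights over all procedures. The resulting function is lower semicomputable, and its total is at most
$$\sum_q2^{-|q|}\sum_{c\ge1}2^{-c}\sum_jN_j2^{-j}\le1.$$
By the coding theorem, there is an integer $c_0\ge0$ such that every output $g$ of every procedure $(q,c,j)$ satisfies $K(g)\le j-c+c_0$. Fix $c=c_0+1$, and let $q$ be a shortest program for $P$. Every output of procedure $(q,c,j)$ now has complexity less than $j$.

The $j$-forks that are reached by $f$ and by no output of this procedure have total mass at most $L$. Otherwise, finitely many of them would have mass greater than $L$. The function equal to $f$ on their instances and zero elsewhere would then make the search succeed again after the procedure's last output.

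Finally, let $t_1<\dots<t_m$ be the times at which the razor errs with a hypothesis of complexity exactly $j$. Call these hypotheses $g_1,\dots,g_m$. For $\ell<m$, both $g_\ell$ and $g_{\ell+1}$ agree with $f$ before time $t_\ell$, and only $g_{\ell+1}$ is correct at that time. Thus time $t_\ell$ gives a $j$-fork reached by $f$. No output reaches it, because such an output would be consistent with the past and would precede $g_\ell$.

It follows that $\mathbb E[m]\le L+1$. Summing over $0\le j\le K(f)$, with $L=4^c2^{K(P)}$, proves the theorem. ∎

*Remark.* Linear dependence on $K(f)$ is necessary. If $P$ computably enumerates distinct instances, some labeling makes the first $n$ predictions all wrong. Extending that labeling by zero gives a target of complexity at most $n+O(\log n)$.

## VII. Conclusion

We can now answer the questions in the abstract. Every class of total Boolean functions with a finite mistake bound can be learned by keeping the first unfalsified hypothesis in a fixed order. The best such order makes $2^{\Theta(d)}$ mistakes in the worst case over classes of dimension $d$, and exactly $\lfloor N/2\rfloor$ over classes of size $N$. Program length does not avoid this cost on any universal machine.

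The cost depends on the instances being fitted to the order. A random order has a polynomial bound on every fixed sequence, and program length has a linear bound for every fixed computable instance process.

Three quantitative questions remain. We have not determined the base of the exponential in Theorem 4, whether Corollary 1 can be improved to $O(d)$, or the optimal dependence on $K(P)$ in Theorem 6. All our results assume noiseless labels.

## Appendix: Background and Related Works

### A. Description Length and Prediction

The closest antecedents of Section VI are the results of Poland and Hutter [6], [7]. Milovanov [16] studies prediction from a single best explanation on individual random sequences, and also asks whether an exponential bound can be made polynomial. Li, Mao, Teng, and Yang [17] study approximate minimization of description length. Bauwens and Kuznetsov [18] study online classification by Solomonoff induction, which predicts with a mixture.

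Theorem 6 uses a familiar principle of algorithmic statistics: many descriptions of one length yield a shorter description [19]. The Epstein–Levin theorem [20] is a related statement about the simplest member of a set with large algorithmic probability. Here we count forks along a random instance sequence, which gives a constant cost for each program length.

### B. Ranks and Consistent Hypotheses

Definition 3 can be viewed as a finite, error-tolerant analogue of the Cantor–Bendixson rank, which Luo and Schulte [21] used to study mind changes. It is also related to the irreducible classes of Ghazi, Golowich, Kumar, and Manurangsi [22], which retain their dimension after any short sample labeled by SOA. Their decomposition gives candidate lists of size $2^{O(d^2)}$ for private learning. A razor needs the candidates for all samples to come from one fixed ranking, and Theorem 3 provides this with lists of size $2^{O(d)}$.

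Exponential mistake bounds also arise in online learning with a consistency oracle [23], [24]. In that model an adversary chooses the consistent hypotheses and the learner may combine them. In ours, the learner chooses the entire order and must use its first consistent member. Ordered hypothesis sets of this kind also underlie order compression schemes [25].

### C. Topological Lower Bounds

Chase et al. [8] developed Lemma 2 and a local Borsuk–Ulam theorem in their study of replicability. Blondal, Hatami, Hatami, Lalov, and Tretiak [26] applied that approach to replicable learning of large-margin halfspaces. The topological content of Section IV comes from these works and from Fan [9]. Our contribution there is the reduction from the mistakes of an arbitrary order.
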